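# On the Optimal Error of Differentially Private Federated Learning in Terms of the Non-IID Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fu *et al.* bounded the error of FedAvg when clients add Differential Privacy (DP) noise. Their bound diverges under the Laplace mechanism and levels off under the Gaussian mechanism. Later algorithms attain the worst-case optimal error for a given gradient sensitivity. In all these bounds, the cost of privacy stays the same however well the clients agree. We determine how it depends on the non-IID degree $\Gamma$. Consider $N$ clients with budget $\epsilon\le1$ and $\mu$-strongly convex losses on $\mathbb R^p$ of condition number $\kappa$, and put $\varphi=p/(N\epsilon^2)$. We prove that: 1) a mean squared error guarantee $M$ can be improved to $O(\min\{M,\Gamma/\mu,\kappa\sqrt\varphi\,\Gamma/\mu\}+Me^{-c/\varphi})$; 2) the improvement needs no gradient bound and protects entire local datasets with pure DP; 3) starting from the worst-case optimal $M$, the result is minimax optimal over all interactive protocols with concentrated DP. The upper and lower bounds differ only in absolute constants, one of which is in the exponent.

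**Index Terms**—Federated Learning, Differential Privacy, Non-IID Data, Minimax Rate.

## I. Introduction

In Federated Learning (FL), clients train a common model by exchanging updates with a parameter server (PS) [2]. If the PS is not trusted, each client must randomize what it uploads, and accuracy suffers.

Fu *et al.* [1] quantified this loss for smooth, strongly convex objectives. With $E$ local iterations (LIs) in each of $T_g$ global iterations (GIs), and $T=ET_g$, their main theorem gives the squared error
$$O(E^2/T)+O(E^{1-z}T^{z-1}).$$
Here $z=2$ for Laplace noise and $z=1$ for Gaussian noise. After tuning $E$, they obtain $O(T^{1/3})$ and $O(1)$, respectively. The best later guarantee that we know for arbitrary local data is $\tilde O(\varphi\xi_2^2/\mu^2)$, where $\xi_2$ is the $L2$-sensitivity of a local gradient [4]. It is optimal up to logarithms when nothing restricts the data.

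The setting of [1] does restrict the data, through the non-IID degree $\Gamma$. Yet $\Gamma$ is absent from the privacy term of both bounds. That term remains even if all clients share a minimizer, and it is infinite if the sensitivity is unbounded.

In this work, we show that the optimal error is of order
$$\min\{M,H\}+Me^{-\Theta(1/\varphi)},\qquad H=\frac{\Gamma}{\mu}\min\{1,\kappa\sqrt\varphi\},\tag{1}$$
where $M=\min\{D^2,\varphi\xi_2^2/\mu^2\}$ and $D$ bounds the initial distance to the optimum. Our contributions are as follows.

- We give a variant of DP-FedAvg whose clipping radius is adjusted by a private vote. With $E\ge4\kappa$, its error bound halves in every GI until it reaches $O(\Gamma/\mu)$. It needs neither a gradient bound nor the value of $\Gamma$.
- Adding a warm start and a refinement with $E=1$, we attain (1). This is never worse in order than the worst-case optimum $M$, and is exponentially smaller when $\Gamma=0$. A Laplace version does not diverge with the number of iterations.
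- We prove a matching lower bound that allows any number of GIs and unlimited local computation.

Sec. II reviews related work and Sec. III fixes the model. Sec. IV describes the algorithm, Sec. V analyzes it, and Sec. VI concludes. The proofs are in the appendices.

## II. Related Work

### A. Federated Learning

FedAvg is due to McMahan *et al.* [2]. Li *et al.* [3] analyzed it on non-IID data in terms of $\Gamma$, and [1] builds on their analysis. Karimireddy *et al.* [8] showed that a small fraction of unusual clients forces an error floor in Byzantine-robust FL. Our hard instance also uses a minority, but hides it by privacy.

### B. Differential Privacy

Several pieces of (1) have precedents. Duchi *et al.* [9] obtained the rate $(N\epsilon^2)^{-1/2}$ for locally private estimation of a scalar mean with bounded second moment. Our one-bit randomizer is a version of their randomizer for the Euclidean ball. Kent *et al.* [10] found an exponentially small floor in user-level local estimation from IID data. With a trusted curator, Asi *et al.* [11] obtained exponentially small errors for interpolation problems, and Lowy [12] treated unbounded gradients under pure DP. Decomposing a divergence over the clients, as our lower bound does, is familiar from [13], [14].

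### C. Applying DP in FL

The closest work after [1] is that of Lowy and Razaviyayn [4], who found the worst-case rates for Lipschitz losses without a trusted PS, up to logarithms. Gao *et al.* [5] attained the optimal population risk with heterogeneous clients. Noble *et al.* [6] used control variates against heterogeneity, and Auddy *et al.* [7] studied federated M-estimation from IID data. Client-level bounds for IID records [15] exploit concentration and can be smaller than ours under that stronger assumption. We know of no earlier characterization of the optimal private error in terms of $\Gamma$.

Our algorithm draws on several known ideas. Adapting a clipping radius through private counts comes from Andrew *et al.* [16], clipping to shrinking balls from Biswas *et al.* [17], and undoing wrong decisions from noisy search [18]. The warm start is a private form of SVRG [19], [20], with budgets that grow over time as in [21]. Its Gaussian guarantee is the known worst-case rate, which we prove for completeness.

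**Table I. Notation**

| Symbol | Description |
|---|---|
| $N$, $m$, $p$ | number of clients, records per client, dimension |
| $E$, $T_g$, $b$ | LIs per GI, number of GIs, clients per GI |
| $\mu$, $\lambda$, $\kappa$ | strong convexity, smoothness, $\lambda/\mu$ |
| $\Gamma$, $D$ | bounds on the non-IID degree and the initial distance |
| $\xi_1$, $\xi_2$ | $L1$- and $L2$-sensitivity of a local gradient |
| $\varphi$ | $p/(N\epsilon^2)$ |
| $C$, $c$ | positive absolute constants, which may change between lines |

## III. Preliminaries

### A. FedAvg

Client $l$ holds $m$ records, whose average loss is $f_l:\mathbb R^p\to\mathbb R$. The goal is to find the minimizer $\theta^*$ of $f=\frac1N\sum_lf_l$. In a GI of FedAvg, each engaged client makes $E$ gradient steps from the current model, and the PS averages the results. Norms are Euclidean unless marked, and $\operatorname{clip}_r$ is the projection onto the ball of radius $r$ about the origin.

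For the lower bound we allow general protocols. A *protocol* consists of finitely many messages. The transcript so far determines who sends the next one, and its distribution depends only on that transcript and the sender's data. This covers private coins retained between messages, since they can be redrawn from their conditional distribution. The PS holds no data, and the output $\hat\theta$ is a function of the transcript.

### B. Differential Privacy

Two inputs are *adjacent* if they differ in one record of one client. Let $P,P'$ be the corresponding distributions of the entire transcript.

**Definition 1.** A protocol is *$\epsilon$-pure* if $P(A)\le e^\epsilon P'(A)$ for all events $A$ and all adjacent inputs. It is *$\epsilon$-concentrated* if, for all adjacent inputs, the Rényi divergences satisfy $D_\alpha(P\|P')\le\alpha\epsilon^2/2$ for every $\alpha>1$. The guarantee is *client-level* if it also holds when a client's whole dataset is replaced.

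We use the following standard facts [22], [23].

- Under adaptive composition, pure parameters add, and so do the squares of concentrated parameters.
- An $\epsilon$-pure protocol is $\epsilon$-concentrated.
- An $\epsilon$-concentrated protocol is $k\epsilon$-concentrated with respect to changes of $k$ records. It is also $(\epsilon^2/2+\epsilon\sqrt{2\log(1/\delta)},\delta)$-DP.

The sensitivities $\xi_1,\xi_2\in(0,\infty]$ bound the $L1$- and $L2$-norm of the change in $\nabla f_l(\theta)$ between adjacent inputs, for all $\theta$.

## IV. Client Based DP-FedAvg with a Self-Correcting Radius

### A. Algorithm Framework

The method has three phases. Each is written for a budget $\epsilon\le1$, and the total budget is divided among them when they are combined. The mechanisms $\mathcal M$, $\mathcal R$ and $\mathcal Q$ are defined in Sec. IV-B. The last argument of each is the budget it spends.

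The first phase is optional and is the only one that uses a sensitivity bound. Set $(z,\xi)=(2,\xi_1)$ for Laplace noise and $(z,\xi)=(1,\xi_2)$ for Gaussian noise.

> **Algorithm 1 (Warm start).** Input: $a_0=\theta_0$ and a number of stages $R$.
>
> Each client acts as $L=\lceil1024\kappa/N\rceil$ virtual clients with the same loss. Put $N'=LN$, $\epsilon'=\epsilon L^{-z/2}$ and $\eta=16/(\mu N')$. For $i=1,\dots,R$, with $\epsilon_i=\frac{\epsilon'}4(\frac34)^{R-i}$:
>
> 1. Every virtual client sends $\nabla f_l(a_{i-1})+\mathcal M(\xi,\epsilon_i/2)$. Let $\hat g$ be the average, and set $x_0=a_{i-1}$.
> 2. For $k=0,\dots,N'-1$, the PS draws a virtual client $l$ uniformly. On its $j$-th draw in this stage, it sends $h_k=\nabla f_l(x_k)-\nabla f_l(a_{i-1})+\mathcal M(2\xi,2^{-j-1}\epsilon_i)$. The PS sets $x_{k+1}=x_k-\eta(\hat g+h_k)$.
> 3. Let $a_i$ be the average of $x_0,\dots,x_{N'-1}$.
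>
> Return $a_R$.

The second phase is the core of the method. After $4\kappa$ LIs, the update of a typical client points almost at $\theta^*$, unless the model is already close. The length of the update then measures the current error, so the clipping radius and the noise can shrink with that error.

> **Algorithm 2 (Localization).** Input: $\theta_0$ and $r_0>0$.
>
> Take $E\ge4\kappa$, $b=\lceil C_0p/\epsilon^2\rceil$ and $T_g\le N/(2b)$, where $C_0$ is a large absolute constant. For $t=0,\dots,T_g-1$:
>
> 1. The PS picks a uniformly random set $\mathcal P_t$ of $b$ clients not yet engaged in this phase.
> 2. Each $l\in\mathcal P_t$ makes $E$ gradient steps of size $1/\lambda$ from $\theta_t$, ending at $u_l$. Its vote is $v_l=1$ if $\|u_l-\theta_t\|\le r_t$, and $v_l=-1$ otherwise.
> 3. It sends $\mathcal R(v_l,\epsilon/2)$ and $Q_l=\mathcal Q(\operatorname{clip}_{3r_t}(u_l-\theta_t),3r_t,\epsilon/2)$.
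> 4. If the reported votes have a positive sum, the PS *contracts*: $\theta_{t+1}=\theta_t+\operatorname{clip}_{3r_t}(\frac1b\sum_lQ_l)$ and $r_{t+1}=r_t/2$. Otherwise it *expands*: $\theta_{t+1}=\theta_t$ and $r_{t+1}=2r_t$.
>
> Return $\theta_{T_g}$.

Many LIs pull the model toward the local minimizers. The last phase reduces this drift.

> **Algorithm 3 (Refinement).** Input: $x_0=a$ and $\Gamma>0$.
>
> Put $\zeta^2=\lambda\Gamma/\sqrt\varphi$, and let $W$ be the ball of radius $\zeta/\lambda$ about $a$. For $k=0,\dots,N-1$:
>
> 1. The PS draws a client $l$ uniformly. On its $j$-th draw, it sends $g_k=\mathcal Q(\operatorname{clip}_\zeta(\nabla f_l(x_k)),\zeta,2^{-j}\epsilon)$.
> 2. Let $x_{k+1}$ be the projection of $x_k-\frac4{\mu(k+2)}g_k$ onto $W$.
>
> Return $x_N$.

### B. DP Mechanisms

The vector $\mathcal M(S,\beta)$ has independent centered coordinates, either Laplace with scale $S/\beta$ or Gaussian with standard deviation $S/\beta$. Adding it to a query of sensitivity $S$ is $\beta$-pure in the first case and $\beta$-concentrated in the second [22], [23]. In both cases $\mathbb E\|\mathcal M(S,\beta)\|^2\le2pS^2/\beta^2$.

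For $v\in[-1,1]$, the randomized response $\mathcal R(v,\beta)$ is a random sign with mean $v\tanh(\beta/2)$. For $\|x\|\le\zeta$, the PS draws a fresh standard Gaussian vector $\gamma$, and
$$\mathcal Q(x,\zeta,\beta)=\frac{\zeta\sqrt{\pi/2}}{\tanh(\beta/2)}\,\mathcal R\!\left(\frac{\|x\|}{\zeta}\operatorname{sign}\langle\gamma,x\rangle,\ \beta\right)\gamma .$$
Only the sign is uploaded. Algorithms 2 and 3 therefore upload at most $2N$ bits in total.

**Lemma 1.** *The mechanisms $\mathcal R$ and $\mathcal Q$ are $\beta$-pure under any change of their first argument. For $\beta\le1$, we have $\mathbb E\,\mathcal Q(x,\zeta,\beta)=x$ and $\mathbb E\|\mathcal Q(x,\zeta,\beta)\|^2\le8p\zeta^2/\beta^2$.*

**Theorem 1 (Privacy).** *Algorithms 2 and 3 are $\epsilon$-pure at the client level. Algorithm 1 is $\epsilon$-pure with Laplace noise and $\epsilon$-concentrated with Gaussian noise.*

Both statements are proved in Appendix A.

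## V. Convergence Analysis

### A. Definitions and Assumptions

Let $\theta_l^*$ minimize $f_l$, and write $f_l^*=f_l(\theta_l^*)$ and $f^*=f(\theta^*)$. Following [1], we measure the error by $Y=\mathbb E\|\hat\theta-\theta^*\|^2$.

**Assumption 1.** Each $f_l$ is $\lambda$-smooth and $\mu$-strongly convex.

**Assumption 2.** The non-IID degree satisfies $f^*-\frac1N\sum_lf_l^*\le\Gamma$, and the initial model is within distance $D$ of $\theta^*$.

Assumption 1 is imposed on every local loss, as in the analysis of [3] on which [1] relies. We drop the bounded-gradient assumption of [1]. Our assumptions concern the actual data only, and privacy does not depend on them.

### B. Convergence Rate

The following lemmas describe the three phases. They are proved in Appendices B–D.

**Lemma 2 (Warm start).** *For every $R$, Algorithm 1 satisfies*
$$\mathbb E\|a_R-\theta^*\|^2\le\kappa4^{-R}D^2+C\left(1+\frac\kappa N\right)^{z-1}\frac{\varphi\xi^2}{\mu^2}.$$

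**Lemma 3 (Localization).** *For every starting point $\theta_0$ and radius $r_0$, Algorithm 2 satisfies*
$$\left(\mathbb E\|\theta_{T_g}-\theta^*\|^4\right)^{1/2}\le\frac{C\Gamma}{\mu}+C\,2^{-T_g}\left(r_0^2+\frac{\|\theta_0-\theta^*\|^4}{r_0^2}\right).$$

**Lemma 4 (Refinement).** *Put $B=\kappa\sqrt\varphi\,\Gamma/\mu$ and $d=\|a-\theta^*\|$. Algorithm 3 satisfies*
$$\mathbb E\|x_N-\theta^*\|^2\le CB+4\min\{d^2,\ B(\mu/\Gamma)^2d^4\}.$$

Together they give our main result.

**Theorem 2 (Upper bound).** *Let Assumptions 1 and 2 hold, and let $0<\epsilon\le1$. In each of the three settings below, there is a protocol with*
$$Y\le C\left(\min\left\{M,\ \frac\Gamma\mu,\ \frac{\kappa\sqrt\varphi\,\Gamma}{\mu}\right\}+Me^{-c/\varphi}\right).$$

| Setting | Privacy | $M$ |
|---|---|---|
| (a) No sensitivity bound | $\epsilon$-pure, client-level | $D^2$ |
| (b) Laplace warm start | $\epsilon$-pure | $\min\{D^2,(1+\kappa/N)\varphi\xi_1^2/\mu^2\}$ |
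| (c) Gaussian warm start | $\epsilon$-concentrated | $\min\{D^2,\varphi\xi_2^2/\mu^2\}$ |

The proof, in Appendix E, uses only the mean squared error of the warm start. Any other private method can therefore replace Algorithm 1, and its guarantee improves in the same way at a constant-factor cost in budget.

**Theorem 3 (Lower bound).** *Fix $p,N,m\ge1$, $0<\mu\le\lambda$, $D>0$, $\Gamma\ge0$, $0<\epsilon\le1$ and $\xi_2\in(0,\infty]$. Suppose that $m\ge\sqrt\varphi$ or $\xi_2=\infty$, and put $M=\min\{D^2,\varphi\xi_2^2/\mu^2\}$. There is a loss of sensitivity at most $\xi_2$ for which every $\epsilon$-concentrated protocol has*
$$Y\ge c\left(\min\left\{M,\ \frac\Gamma\mu,\ \frac{\kappa\sqrt\varphi\,\Gamma}{\mu}\right\}+Me^{-4/\varphi}\right)$$
*on some input satisfying Assumptions 1 and 2.*

The proof is in Appendix F. The condition on $m$ is automatic when $N\epsilon^2\ge p$. Since pure protocols are concentrated, settings (a) and (c) are both minimax optimal. We do not claim that the dependence on $\xi_1$ in (b) is optimal for every $\Gamma$.

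### C. Asymptotic Analysis

*1) Regimes and iteration times.* Take setting (a) with $0<\Gamma/\mu\ll D^2$, and let $N$ grow. The optimal error first falls exponentially in $N\epsilon^2/p$. If it reaches $\Gamma/\mu$ before $N\approx\kappa^2p/\epsilon^2$, it stays at that order until then. Afterwards it falls like $N^{-1/2}$.

This gives a rule for the number of LIs. When $\kappa\sqrt\varphi\ge1$, use $E=\lceil4\kappa\rceil$ throughout, because the resulting drift is of the order that privacy already forces. When $\kappa\sqrt\varphi<1$, start with that value and finish with $E=1$.

*2) Case study.* For the Laplace mechanism, the tuned bound of [1] grows like $T^{1/3}$. The bound of Lemma 2 decreases with the number of stages, so the divergence is not inherent in Laplace noise.

For the Gaussian mechanism, the guarantees of [1] and [4] do not go below order $\varphi\xi_2^2/\mu^2$. Theorem 2 beats this by an unbounded factor whenever $\varphi\to0$ and
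$$\Gamma=o\left(\max\left\{\frac{\varphi\xi_2^2}{\mu},\ \frac{\sqrt\varphi\,\xi_2^2}{\lambda}\right\}\right).$$
At $\Gamma=0$, the factor gained is $e^{\Omega(N\epsilon^2/p)}$. There is no conflict with the worst-case lower bounds of [4], which leave $\Gamma$ unrestricted.

## VI. Conclusion

We have determined the minimax error of private strongly convex FL as a function of the non-IID degree, with no logarithmic gap. The optimal method makes many LIs while its clipping radius shrinks, and switches to single steps only when there are enough clients.

The results are theoretical, and the constants are large and unoptimized. We assumed equal dataset sizes and $\epsilon\le1$. Choosing the phases and running Algorithm 3 require an upper bound on $\Gamma$. We did not minimize the number of GIs in Algorithms 1 and 3, and the lower bound covers pure and concentrated DP but not arbitrary $(\epsilon,\delta)$-DP protocols.

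## Appendix A: Proofs of Lemma 1 and Theorem 1

Put $t=\tanh(\beta/2)$. Each outcome of $\mathcal R$ has probability between $(1-t)/2$ and $(1+t)/2$, and these two numbers have ratio $e^\beta$. Since $\gamma$ is independent of the data, both mechanisms are $\beta$-pure.

For $x\ne0$, we have $\mathbb E[\gamma\operatorname{sign}\langle\gamma,x\rangle]=\sqrt{2/\pi}\,x/\|x\|$, so $\mathcal Q$ is unbiased. The case $x=0$ is immediate. The second moment of $\mathcal Q$ is $\pi p\zeta^2/(2t^2)$. Concavity gives $t\ge0.46\beta$ for $\beta\le1$, which proves Lemma 1.

For Theorem 1, condition on all draws of clients, which are independent of the data. In Algorithm 2, a client spends $\epsilon/2$ at most twice. In Algorithm 3, it spends at most $\sum_{j\ge1}2^{-j}\epsilon=\epsilon$.

In Algorithm 1, gradients are evaluated at public points, so a gradient has sensitivity $\xi$ and a difference has sensitivity $2\xi$. The budgets of a virtual client sum to at most $\epsilon_i$ in stage $i$, and to at most $\epsilon'$ overall. With Laplace noise, a real client thus spends at most $L\epsilon'=\epsilon$. With Gaussian noise, its squared budgets sum to at most $L\epsilon'^2=\epsilon^2$. ∎

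We also record the cost of repeated draws. Suppose $n$ uniform draws are made from $n$ clients, and draw number $k+1$ picks its client for the $j$-th time. Then $j-1$ is binomial with parameters $k$ and $1/n$, so
$$\mathbb E\,4^j=4(1+3/n)^k\le4e^3.\tag{2}$$

## Appendix B: Proof of Lemma 2

Write $\Delta(x)=f(x)-f^*$. Fix stage $i$, and put $a=a_{i-1}$ and $d_k=\|x_k-\theta^*\|$. The step direction is $V_k+Z+w_k$, where
$$V_k=\nabla f_l(x_k)-\nabla f_l(a)+\nabla f(a),\qquad Z=\hat g-\nabla f(a),$$
and $w_k$ is the noise in $h_k$. Given the past and $l$, the noise $w_k$ is centered. By independence and (2),
$$\mathbb E\|Z\|^2\le\frac{8p\xi^2}{N'\epsilon_i^2},\qquad\mathbb E\|w_k\|^2\le\frac{Cp\xi^2}{\epsilon_i^2}.$$

Given the past, $V_k$ has mean $\nabla f(x_k)$. Because the $f_l$ are convex and $\lambda$-smooth, its second moment is at most $4\lambda(\Delta(x_k)+\Delta(a))$ [19, proof of Theorem 1]. Strong convexity gives
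$$2\langle\nabla f(x_k)+Z,x_k-\theta^*\rangle\ge2\Delta(x_k)+\mu d_k^2-2\|Z\|d_k\ge2\Delta(x_k)-\|Z\|^2/\mu.$$
Expand $d_{k+1}^2$, and use $\|V_k+Z\|^2\le2\|V_k\|^2+2\|Z\|^2$, $8\eta\lambda\le1/8$ and $2\eta\le1/\mu$. This yields
$$\mathbb Ed_{k+1}^2\le\mathbb E\left[d_k^2-\eta\Delta(x_k)+\frac\eta8\Delta(a)+\frac{2\eta}\mu\|Z\|^2+\eta^2\|w_k\|^2\right].$$

Sum over $k$ and divide by $\eta N'=16/\mu$. Since $d_0^2\le2\Delta(a)/\mu$, Jensen's inequality gives
$$\mathbb E\Delta(a_i)\le\frac14\mathbb E\Delta(a_{i-1})+\frac{Cp\xi^2}{\mu N'\epsilon_i^2}.$$
When this recursion is unrolled, the noise terms form a geometric series of ratio $\frac14\cdot\frac{16}9<1$. Moreover $p/(N'\epsilon'^2)=L^{z-1}\varphi$. Hence
$$\mathbb E\Delta(a_R)\le4^{-R}\Delta(a_0)+CL^{z-1}\varphi\xi^2/\mu.$$
The lemma follows from $\Delta(a_0)\le\lambda D^2/2$ and $\|a_R-\theta^*\|^2\le2\Delta(a_R)/\mu$. ∎

## Appendix C: Proof of Lemma 3

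*Typical clients.* Let $\alpha>0$ be a small absolute constant, and put $s^2=4\Gamma/(\alpha\mu)$. Call client $l$ *typical* if $\|\theta_l^*-\theta^*\|\le s$. Strong convexity gives
$$\frac1N\sum_l\|\theta_l^*-\theta^*\|^2\le\frac2{\mu N}\sum_l\left(f_l(\theta^*)-f_l^*\right)\le\frac{2\Gamma}\mu.$$
So at most $\alpha N/2$ clients are atypical, and none if $\Gamma=0$. At least $N/2$ clients are always unused, so at most a fraction $\alpha$ of the unused clients are atypical.

Fix a GI and condition on the past. Write $\theta=\theta_t$, $r=r_t$ and $d=\|\theta-\theta^*\|$, and mark values after this GI with a prime. A gradient step of size $1/\lambda$ multiplies the distance to $\theta_l^*$ by at most $1-1/\kappa$. Since $(1-1/\kappa)^E\le e^{-4}<1/32$, every typical client satisfies
$$\|u_l-\theta^*\|\le(d+s)/32+s\le d/32+2s.\tag{3}$$

*The potential.* Define
$$y=\max\{d-3s,0\},\qquad\Phi=\max\{r,\ 9y^2/r\}.$$
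The geometric mean of the two entries is $3y$, so $d\le3s+\Phi/3$. An expansion gives $\Phi'\le2\Phi$. A contraction gives $y'\le y+3r$, and so $\Phi'\le18(y+3r)^2/r\le36y^2/r+324r$. In every case,
$$\Phi'\le328\,\Phi.\tag{4}$$

*Successful GIs.* Call the GI *successful* if all of the following hold.

1. At most $b/200$ engaged clients are atypical.
2. The average of the $Q_l$ is within $r/25$ of the average clipped update.
3. The average reported vote, divided by $\tanh(\epsilon/4)$, is within $1/2$ of the average true vote.

By Markov's inequality, condition 1 fails with probability at most $200\alpha$. Given $\mathcal P_t$, the randomizers are independent. By Chebyshev's inequality and Lemma 1, conditions 2 and 3 fail with probability at most $Cp/(b\epsilon^2)$. Choose $\alpha$ and $C_0$ so that the total is at most $328^{-4}/16$.

In a successful GI, if all typical engaged clients cast the same vote, conditions 1 and 3 force the PS to follow it. In particular, an expansion implies that some typical client voted $-1$. We bound $\Phi'$ for a successful GI in three cases.

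*Case 1: $y\ge2r$.* Here $d\ge3s+2r$. By (3), every typical client has $\|u_l-\theta\|\ge\frac{31}{32}d-2s>r$, so the PS expands. Since $\Phi=9y^2/r\ge36r$, we get $\Phi'=\Phi/2$.

*Case 2: $y<2r$ and $r<100s$.* Here $\Phi\le36r\le3600s$, and (4) gives $\Phi'\le Cs$.

*Case 3: $y<2r$ and $r\ge100s$.* Here $d\le2.03r$. By (3), typical clients have $\|u_l-\theta^*\|\le r/11$, so their updates are not clipped. For any client, $\theta$ plus its clipped update lies within $6r$ of $\theta^*$.

Suppose the PS contracts. Its own clipping projects onto a ball containing $\theta^*-\theta$, so it cannot increase the error. Therefore
$$d'\le\frac r{11}+\frac{6r}{200}+\frac r{25}\le\frac r6,$$
and $\Phi'=r/2\le\Phi/2$.

Suppose instead that it expands. Some typical client has $\|u_l-\theta\|>r$, so $d>10r/11$ and $y>2r/3$. Then $\Phi=9y^2/r>4r$, and again $\Phi'=\Phi/2$.

*The recursion.* Combining the three cases with (4) for unsuccessful GIs, we obtain
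$$\mathbb E[\Phi'^4\mid\text{past}]\le\frac{\Phi^4}{16}+Cs^4+\frac{\Phi^4}{16}.$$
Thus $\mathbb E\Phi_{T_g}^4\le8^{-T_g}\Phi_0^4+Cs^4$. The lemma follows from $d\le3s+\Phi/3$ and $\Phi_0^2\le r_0^2+81\|\theta_0-\theta^*\|^4/r_0^2$. ∎

## Appendix D: Proof of Lemma 4

The choice of $\zeta$ gives
$$B=\frac{\lambda^2\Gamma^2}{\mu^2\zeta^2}=\frac{\varphi\zeta^2}{\mu^2}.\tag{5}$$

If $\theta^*\notin W$, then $d>\zeta/\lambda$ and $\|x_N-\theta^*\|\le2d$. Also $d^2\le\lambda^2d^4/\zeta^2=B(\mu/\Gamma)^2d^4$, so the lemma holds in this case.

Now let $\theta^*\in W$, so that $d_k=\|x_k-\theta^*\|\le2\zeta/\lambda$ for all $k$. Let $h(x)$ be the average of the clipped local gradients, so that $g_k$ has conditional mean $h(x_k)$. We use the inequalities $\max\{t-\zeta,0\}\le t^2/(4\zeta)$ and $\|\nabla f_l(x)\|^2\le2\lambda(f_l(x)-f_l^*)$. With $\Delta(x)=f(x)-f^*$, they give
$$\|h(x)-\nabla f(x)\|\le\frac1{4\zeta N}\sum_l\|\nabla f_l(x)\|^2\le\frac{\lambda(\Delta(x)+\Gamma)}{2\zeta}.$$
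By strong convexity, the bound on $d_k$, and (5),
$$\begin{aligned}
\langle h(x_k),x_k-\theta^*\rangle&\ge\Delta(x_k)+\frac\mu2d_k^2-\frac{\lambda d_k}{2\zeta}\left(\Delta(x_k)+\Gamma\right)\\
&\ge\frac\mu2d_k^2-\frac\mu2\sqrt B\,d_k\ \ge\ \frac\mu4(d_k^2-B).
\end{aligned}$$

Lemma 1 and (2) give $\mathbb E\|g_k\|^2\le V$, where $V=32e^3p\zeta^2/\epsilon^2$. Projection onto $W$ does not increase the distance to $\theta^*$, so
$$\mathbb Ed_{k+1}^2\le\frac k{k+2}\mathbb Ed_k^2+\frac{2B}{k+2}+\frac{16V}{\mu^2(k+2)^2}.$$
Multiplying by $(k+1)(k+2)$ and summing over $k<N$ yields $\mathbb Ed_N^2\le B+16V/(\mu^2N)$. By (5), this is at most $CB$. ∎

## Appendix E: Proof of Theorem 2

We make at most five calls to Algorithms 1–3, each with budget $\epsilon/5$. Privacy follows from Theorem 1 and composition. The smaller budget multiplies $\varphi$ by 25, which affects only the constants.

We first find a point $\tilde\theta$ with $\mathbb E\|\tilde\theta-\theta^*\|^4\le CM^2$. If $M=D^2$, the initial model will do. Otherwise, run Algorithm 1 three times independently, with $R$ large enough that $\kappa4^{-R}D^2\le M$. By Lemma 2, the three distances $d_1,d_2,d_3$ to $\theta^*$ satisfy $\mathbb Ed_i^2\le CM$.

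Let $\tilde\theta$ be the coordinatewise median of the three outputs, and sort the distances as $d_{(1)}\le d_{(2)}\le d_{(3)}$. The median of three numbers lies between any two of them, so $\|\tilde\theta-\theta^*\|^2\le d_{(1)}^2+d_{(2)}^2$. Hence
$$\|\tilde\theta-\theta^*\|^4\le4d_{(2)}^2d_{(3)}^2\le4\sum_{i<j}d_i^2d_j^2,$$
and independence gives the required bound.

If $M\le H$, with $H$ as in (1), we output $\tilde\theta$. Otherwise we run Algorithm 2 from $\tilde\theta$, with $r_0=\sqrt M$ and $T_g=\lfloor N/(2b)\rfloor$, and call its output $a$. Put
$$X=2^{-T_g}\left(M+\|\tilde\theta-\theta^*\|^4/M\right).$$
Since $T_g\ge c/\varphi-1$, we have $\mathbb EX\le CMe^{-c/\varphi}$. Lemma 3 gives
$$\left(\mathbb E\left[\|a-\theta^*\|^4\mid\tilde\theta\right]\right)^{1/2}\le C(\Gamma/\mu+X).\tag{6}$$
If $\Gamma=0$ or $\kappa\sqrt\varphi\ge1$, then $H=\Gamma/\mu$. We output $a$, and (6) proves the theorem.

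In the remaining case $H=\kappa\sqrt\varphi\,\Gamma/\mu$, and we run Algorithm 3 from $a$. Condition on $\tilde\theta$ and apply Lemma 4. If $X\le\Gamma/\mu$, then by (6) the second entry of the minimum has expectation at most $CH$. If $X>\Gamma/\mu$, the first entry has expectation at most $CX$. The conditional error is therefore at most $C(H+X)$. Averaging over $\tilde\theta$ completes the proof. ∎

## Appendix F: Proof of Theorem 3

*The loss.* Take the initial model to be $0$. A record is a differentiable convex function $\psi$ with $\|\nabla\psi\|\le\xi_2/2$, and its loss is $\frac\mu2\|\theta\|^2+m\psi(\theta)$. A client with records $\psi_1,\dots,\psi_m$ then has
$$f_l(\theta)=\frac\mu2\|\theta\|^2+\sum_i\psi_i(\theta),$$
and the sensitivity is at most $\xi_2$. Let $\mathcal D^0$ consist of $m$ zero records, and let $P^0$ be the transcript distribution when every client holds $\mathcal D^0$.

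*An information bound.* Fix another dataset $\mathcal D^1$. Let each client independently hold $\mathcal D^1$ with probability $q$, and $\mathcal D^0$ otherwise. Call the resulting transcript distribution $P$. Let $P_l^0$ and $P_l^1$ be its versions conditioned on client $l$ holding $\mathcal D^0$ and $\mathcal D^1$, respectively.

The likelihood of a partial transcript is a product with one factor per party, so the datasets remain independent given that transcript. The conditional distribution of the next message therefore depends only on the transcript and on the prior of its sender. By the chain rule, $\mathrm{KL}(P\|P^0)$ is a sum over messages of conditional divergences, averaged under $P$. The terms for messages sent by client $l$ are exactly the terms of $\mathrm{KL}(P\|P_l^0)$, whose other terms vanish. Thus
$$\mathrm{KL}(P\|P^0)=\sum_l\mathrm{KL}(P\|P_l^0).$$

If $q=1$ and the two datasets differ in at most $k$ records, group privacy gives
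$$\mathrm{KL}(P\|P^0)\le Nk^2\epsilon^2/2.\tag{7}$$
If they differ in one record, then $\chi^2(P_l^1\|P_l^0)\le e^{\epsilon^2}-1\le2\epsilon^2$. This follows from Definition 1 with $\alpha=2$ and the joint convexity of $\chi^2$. Since $P=(1-q)P_l^0+qP_l^1$ and $\mathrm{KL}\le\chi^2$, we get, for every $q$,
$$\mathrm{KL}(P\|P^0)\le2Nq^2\epsilon^2.\tag{8}$$

*The exponential term.* Let $k=\lceil\sqrt\varphi\rceil\le m$, or $k=1$ if $\xi_2=\infty$. Put $D'=\min\{D,k\xi_2/(2\mu)\}$, so that $D'^2\ge M/4$. Draw $u$ uniformly from the ball of radius $D'$. Give every client $k$ copies of the record $-\frac\mu k\langle u,\theta\rangle$, and zero records otherwise. All local minimizers equal $u$, so both assumptions hold with non-IID degree $0$.

Compare the joint distribution of $u$ and the transcript with a reference in which the transcript is drawn from $P^0$, independently of $u$. Since $k^2\le2\varphi+2$, (7) bounds the divergence by $p(1+1/\varphi)$. Under the reference, the event $A=\{\|\hat\theta-u\|\le\rho D'\}$ has probability at most $\rho^p$. Data processing applied to $A$ gives
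$$\Pr(A)\cdot p\log(1/\rho)\le p(1+1/\varphi)+\log2.$$
For $\rho=e^{-4-2/\varphi}$, this implies $\Pr(A)\le1/2$. Hence some admissible input has
$$Y\ge\rho^2D'^2/2\ge cMe^{-4/\varphi}.\tag{9}$$

*The heterogeneity term.* If $\sqrt\varphi>1/128$, then (9) gives $Y\ge cM$ and the theorem follows. It also follows from (9) if $\Gamma=0$. Otherwise, put
$$q=\frac{\sqrt\varphi}4,\qquad\tau^2=\min\left\{\frac M{64},\ \frac{\Gamma\min\{1,q\kappa\}}{7\mu}\right\},\qquad S=\frac{\mu\tau}q.$$
Then $2\tau\le D$ and $S\le\xi_2/2$. Let $\omega:\mathbb R\to\mathbb R$ have derivative
$$\omega'(t)=\min\left\{0,\ -S+(\lambda-\mu)\max\{t-2\tau,0\}\right\}.$$
This derivative is nondecreasing, $(\lambda-\mu)$-Lipschitz, and takes values in $[-S,0]$.

Draw $v$ uniformly from $\{\pm p^{-1/2}\}^p$. Let $\mathcal D^1$ have the single nonzero record $\omega(\langle v,\theta\rangle)$, and assign it to each client independently with probability $q$. Assumption 1 holds for both datasets.

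Let $K$ be the number of clients holding $\mathcal D^1$, and let $\mathcal G=\{Nq/2\le K\le2Nq\}$. Since $N\ge1/\varphi$, we have $Nq\ge32$. Chebyshev's inequality gives $\Pr(\mathcal G^c)\le4/(Nq)\le1/8$. On $\mathcal G$, the global gradient vanishes at
$$\theta^*=av,\qquad a=\frac{KS}{N\mu}\in[\tau/2,\,2\tau].$$

We next check Assumption 2 on $\mathcal G$. A client holding $\mathcal D^0$ has $f_l(\theta^*)-f_l^*\le2\mu\tau^2$. For a client holding $\mathcal D^1$, the minimizer is $tv$ for some $t\ge a$, because $\mu a\le S$. For $t\ge0$, the derivative of its loss along $v$ satisfies
$$\mu t+\omega'(t)\ge\min\left\{0,\ -S+\lambda\max\{t-2\tau,0\}\right\}.$$
Integrating gives $f_l(\theta^*)-f_l^*\le2\tau S+S^2/(2\lambda)$. The non-IID degree is therefore at most
$$2\mu\tau^2+2q\left(2\tau S+\frac{S^2}{2\lambda}\right)=\mu\tau^2\left(6+\frac1{q\kappa}\right)\le\Gamma.$$

It remains to show that the protocol cannot find $v$. Put $U=\langle\hat\theta,v\rangle/\|\hat\theta\|$, with $U=0$ if $\hat\theta=0$. By (8), the joint distribution of $v$ and the transcript has divergence at most $p/8$ from the reference in which the transcript is drawn from $P^0$, independently of $v$. Under that reference, $\mathbb Ee^{tU}\le e^{t^2/(2p)}$ by Hoeffding's lemma. The Donsker–Varadhan inequality then gives, under the true distribution,
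$$t\,\mathbb EU\le p/8+t^2/(2p).$$
Taking $t=p/2$ yields $\mathbb EU\le1/2$.

On $\mathcal G$, the error $\|\hat\theta-av\|^2$ is at least $a^2(1-U^2)$ if $U\ge0$, and at least $a^2$ if $U<0$. In both cases it is at least $a^2(1-U)/2$. Since $0\le(1-U)/2\le1$,
$$\mathbb E\left[\|\hat\theta-\theta^*\|^2\mathbf 1_{\mathcal G}\right]\ge\frac{\tau^2}4\left(\frac{1-\mathbb EU}2-\Pr(\mathcal G^c)\right)\ge\frac{\tau^2}{32}.$$
All inputs in $\mathcal G$ are admissible, so one of them has $Y\ge c\min\{M,H\}$. The larger of this bound and (9) is at least half their sum, which proves the theorem. ∎

## References

[1] Y. Fu, Y. Zhou, D. Wu, S. Yu, Y. Wen, and C. Li, "On the practicality of differential privacy in federated learning by tuning iteration times," arXiv preprint, Jan. 2021.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

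[3] X. Li, K. Huang, W. Yang, S. Wang, and Z. Zhang, "On the convergence of FedAvg on non-IID data," *ICLR*, 2020.

[4] A. Lowy and M. Razaviyayn, "Private federated learning without a trusted server: Optimal algorithms for convex losses," *ICLR*, 2023.

[5] C. Gao, A. Lowy, X. Zhou, and S. J. Wright, "Private heterogeneous federated learning without a trusted server revisited: Error-optimal and communication-efficient algorithms for convex losses," *ICML*, 2024.

[6] M. Noble, A. Bellet, and A. Dieuleveut, "Differentially private federated learning on heterogeneous data," *AISTATS*, 2022.

[7] A. Auddy, X. Peng, and S. Paul, "Statistical limits and efficient algorithms for differentially private federated learning," arXiv:2605.18656, 2026.

[8] S. P. Karimireddy, L. He, and M. Jaggi, "Byzantine-robust learning on heterogeneous datasets via bucketing," *ICLR*, 2022.

[9] J. Duchi, M. Jordan, and M. Wainwright, "Minimax optimal procedures for locally private estimation," *J. Amer. Statist. Assoc.*, 2018.

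[10] A. Kent, T. Berrett, and Y. Yu, "Rate optimality and phase transition for user-level local differential privacy," arXiv preprint, 2024.

[11] H. Asi, K. Chadha, G. Cheng, and J. Duchi, "Private optimization in the interpolation regime: Faster rates and hardness results," *ICML*, 2022.

[12] A. Lowy, "Optimal rates for pure ε-differentially private stochastic convex optimization with heavy tails," arXiv:2604.06492, 2026.

[13] J. Duchi and R. Rogers, "Lower bounds for locally private estimation via communication complexity," *COLT*, 2019.

[14] M. Joseph, J. Mao, S. Neel, and A. Roth, "The role of interactivity in local differential privacy," *FOCS*, 2019.

[15] R. Bassily and Z. Sun, "User-level private stochastic convex optimization with optimal rates," *ICML*, 2023.

[16] G. Andrew, O. Thakkar, B. McMahan, and S. Ramaswamy, "Differentially private learning with adaptive clipping," *NeurIPS*, 2021.

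[17] S. Biswas, Y. Dong, G. Kamath, and J. Ullman, "CoinPress: Practical private mean and covariance estimation," *NeurIPS*, 2020.

[18] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," *SIAM J. Comput.*, 1994.

[19] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," *NeurIPS*, 2013.

[20] D. Wang, M. Ye, and J. Xu, "Differentially private empirical risk minimization revisited: Faster and more general," *NeurIPS*, 2017.

[21] N. Kuru, Ş. İ. Birbil, M. Gürbüzbalaban, and S. Yıldırım, "Differentially private accelerated optimization algorithms," *SIAM J. Optim.*, 2022.

[22] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, 2014.

[23] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," *TCC*, 2016.
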